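\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Estimating the spectral gap of a nonnegative symmetric tensor via the power-like method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gap between the leading eigenvalues of a matrix governs the power method. For tensors, convergence rates have been expressed through a Jacobian matrix instead. We connect this matrix with the spectrum of the tensor. Consider a weakly irreducible nonnegative symmetric tensor of order $m$ and dimension $n$, with spectral radius $\rho$ and next $H$-eigenvalue $\lambda_2$. We prove that the $Q$-linear factor of the power-like method is at most $1-(1-\lambda_2/\rho)/(2m)$, and we find the best constant for every even order. For odd order we determine the gap itself: up to sharp constants depending only on $m$, it is the least decrease of the spectral radius caused by deleting one index. The gap is therefore $O(\rho/n)$ and can be approximated within a constant factor in polynomial time. For every even order $m\ge4$, approximating it even within an exponential factor is NP-hard. As applications, the analytic connectivity of an odd-uniform hypergraph is equivalent to its least positive Laplacian $H$-eigenvalue, and expander families for the $H$-spectrum exist exactly when the order is even.
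\end{abstract}

{\bf Keywords.} Nonnegative tensor, Spectral gap, Power-like method, $Q$-linear convergence, Analytic connectivity.

{\bf Mathematics Subject Classification (2020).} 15A18, 15A69, 65F15, 05C65

\section{Introduction}

Fix integers $m,n\ge2$ and write $[n]=\{1,\ldots,n\}$. A real tensor $\A=(a_{i_1\ldots i_m})$ with indices in $[n]$ is symmetric if permuting the indices does not change its entries. Such a tensor is determined by the form
$$
\A x^m=\sum_{i_1,\ldots,i_m}a_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m},
$$
whose gradient and Hessian we write as $m\A x^{m-1}$ and $m(m-1)\A x^{m-2}$. Powers $x^{[s]}$, products $x\circ y$, the modulus $|x|$ and the parts $x_\pm=\max\{\pm x,0\}$ are taken entrywise. The all-ones vector is $\one$.

\begin{definition}{\rm(\cite{Lim,Qi05})}
A complex number $\lambda$ is an eigenvalue of $\A$ if $\A x^{m-1}=\lambda x^{[m-1]}$ for some complex $x\neq0$. It is an $H$-eigenvalue if $x$ can be chosen real. The largest modulus of an eigenvalue is the spectral radius $\rho(\A)$.
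\end{definition}

\begin{definition}{\rm(\cite{CPZ,FGH})}
Let $\A$ be symmetric and entrywise nonnegative. Call two indices adjacent if they occur together in a positive entry. Then $\A$ is
\begin{description}
\item[(i)] weakly irreducible, if the resulting graph on $[n]$ is connected;
\item[(ii)] irreducible, if for each nonempty proper $S\subset[n]$ there is a positive entry $a_{ii_2\ldots i_m}$ with $i\in S$ and $i_2,\ldots,i_m\notin S$.
\end{description}
\end{definition}

The second property implies the first. We use the following known facts.

\begin{theorem}\label{PF}{\rm(\cite{CPZ,FGH,Qi05,Qi13})}
A nonnegative symmetric tensor has finitely many eigenvalues, and
\begin{equation}\label{max}
\rho(\A)=\max\Big\{\A x^m\;\Big|\;x\ge0,\ \sum_ix_i^m=1\Big\}.
\end{equation}
If $\A$ is weakly irreducible, it has exactly one positive eigenvector $\bar x$ with $\sum_i\bar x_i^m=1$, and the corresponding eigenvalue is $\rho(\A)>0$. If $\A$ is irreducible, every nonnegative eigenvector is a multiple of $\bar x$.
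\end{theorem}

From now on $\A$ is nonnegative, symmetric and weakly irreducible, and $\rho=\rho(\A)$.

Several first-order methods compute $(\rho,\bar x)$. The NQZ method is due to Ng, Qi and Zhou \cite{NQZ}. Zhang and Qi \cite{ZQ} proved its linear convergence for essentially positive tensors, and Friedland, Gaubert and Han \cite{FGH} bounded its rate through the Jacobian of the iteration. Starting from a DC program, Bai, Li, Wu and Xu \cite{BLWX} obtained the power-like method
\begin{equation}\label{iter}
x_{k+1}=\left(\frac{\A x_k^{m-1}\circ x_k}{\A x_k^m}\right)^{[1/m]},\qquad x_0>0 .
\end{equation}
For irreducible $\A$ they proved that $x_k\to\bar x$, and the proof of their Theorem 4.1 gives
\begin{equation}\label{Qlin}
\|x_{k+1}-\bar x\|_{\bar x}\le(\sigma+o(1))\|x_k-\bar x\|_{\bar x},\qquad \|y\|_{\bar x}^2=\sum_i\bar x_i^{m-2}y_i^2 .
\end{equation}
Here $\sigma<1$ is the spectral radius of the symmetrized Jacobian
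\begin{equation}\label{T}
\overline T=\frac1mI+\frac{m-1}{m\rho}\bar A-\bar z\bar z^T,
\end{equation}
where $\bar z=\bar x^{[m/2]}$ and $\bar A=\diag(\bar x^{[1-m/2]})\,\A\bar x^{m-2}\diag(\bar x^{[1-m/2]})$.

These results do not involve the other eigenvalues of $\A$. The matrix case suggests that they should. Chen, Han, Yin and Zhou \cite[Section 3]{CHYZ} state, without proof, that the NQZ rate depends on $r/\rho$, where $r$ is the largest modulus of an eigenvalue other than $\rho$. The difficulty is that for $m\ge3$ there is no eigenvector expansion, and the remaining eigenvectors of $\bar A$ do not in general give eigenvectors of $\A$.

Spectral hypergraph theory has met the same difficulty and has worked with substitutes. The second eigenvalue of Friedman and Wigderson \cite{FW}, studied further by Li and Mohar \cite{LM}, is a norm of a centered tensor. The analytic connectivity of Qi \cite{Qi14}, for which Chang, Cooper and Li \cite{CCL} proved a Cheeger inequality, is a constrained minimum. Neither is defined as an eigenvalue of the adjacency or Laplacian tensor.

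We study the actual gap. Let $\lambda_2$ be the largest $H$-eigenvalue strictly below $\rho$; its existence is part of our results. Let $\A^{(i)}$ be the principal subtensor with index $i$ deleted, and put
$$
g=1-\frac{\lambda_2}{\rho},\qquad \gamma=1-\sigma,\qquad \alpha=1-\max_{i\in[n]}\frac{\rho(\A^{(i)})}{\rho}.
$$
Our first result is that, for all $m$ and $n$,
\begin{equation}\label{main1}
g\le 2m\gamma .
\end{equation}
Thus a gap in the $H$-spectrum guarantees a convergence factor independent of the dimension. Since $\lambda_2\le r$, this proves one direction of the statement in \cite{CHYZ} for symmetric tensors. Our second result is that, for odd $m$,
\begin{equation}\label{main2}
\min\{1,4/m\}\,\alpha\le g\le C_m\alpha ,
\end{equation}
where $C_3=4$, $C_m<2m$, and both constants are best possible. It follows that $g\le2m^2/(n-1)$ for \emph{every} such tensor, however fast the iteration is. For even $m$ we show that \eqref{main1} can be reversed on a class containing the irreducible completely positive tensors, but that estimating $g$ is NP-hard in general when $m\ge4$. Hardness of eigenvalue problems for unrestricted tensors is well known \cite{HL}. Here the tensors are nonnegative and their leading eigenvalue is tractable. We are not aware of earlier estimates of the type \eqref{main1} or \eqref{main2}.

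The proofs rest on two classical ideas. One is Kober's refinement of the arithmetic--geometric mean inequality \cite{Kober}, whose lower half is also used in \cite{CCL}. We combine it with the signed-power substitution familiar from \cite{Mat}. The other is the mountain pass principle \cite{AR}. Minimax and nodal domain arguments of this kind are standard for graph $p$-Laplacians \cite{TH}. In odd order the constraint $\sum_ix_i^m=1$ is not compact, and we need a version of the principle for pencils of forms.

Section 2 develops these tools. Section 3 proves \eqref{main1}. Sections 4 and 5 treat odd and even orders, Section 6 contains the applications to hypergraphs, and Section 7 concludes.

\section{Reformulated problem and its properties}

We first rescale the eigenvalue problem so that $\bar x$ becomes $\one$. Let $(J_1,\ldots,J_m)$ be a random tuple that equals $(i_1,\ldots,i_m)$ with probability $a_{i_1\ldots i_m}\bar x_{i_1}\cdots\bar x_{i_m}/\rho$. Its law is permutation invariant, and each $J_j$ has distribution $\pi=\bar x^{[m]}$. For $x=\bar x\circ u$, define
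$$
N(u)=\sum_i\pi_iu_i^m,\qquad
D(u)=N(u)-\frac{\A x^m}{\rho}=\E\Big[\frac1m\sum_ju_{J_j}^m-\prod_ju_{J_j}\Big].
$$
A real $x\ne0$ is an eigenvector for $\rho(1-\theta)$ if and only if $\nabla D(u)=\theta\nabla N(u)$, that is,
\begin{equation}\label{eig}
(1-\theta)u_i^{m-1}=\E[u_{J_2}\cdots u_{J_m}\mid J_1=i],\qquad i\in[n].
\end{equation}
For $t\in\R^m$ let $\var(t)=\frac1m\sum_jt_j^2-(\frac1m\sum_jt_j)^2$. Put $\langle v,w\rangle_\pi=\sum_i\pi_iv_iw_i$ and
$$
V(v)=\E\var(v_{J_1},\ldots,v_{J_m})=\frac{m-1}{2m}\E(v_{J_1}-v_{J_2})^2 .
$$
By weak irreducibility, $V$ vanishes only at constant vectors.

\begin{proposition}\label{lin}
The matrix $\overline T$ is positive semidefinite, and for $y=\bar z\circ v$,
\begin{equation}\label{quad}
y^T(I-\overline T)y=V(v)+\langle v,\one\rangle_\pi^2 .
\end{equation}
Moreover,
\begin{equation}\label{gam}
\gamma=\min\{V(f)\mid\langle f,\one\rangle_\pi=0,\ \|f\|_\pi=1\}>0,
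\end{equation}
and every minimizer satisfies $V(f_\pm)\le\gamma\|f_\pm\|_\pi^2$.
\end{proposition}

\begin{proof}
We have $y^Ty=\|v\|_\pi^2$, $\bar z^Ty=\langle v,\one\rangle_\pi$ and $y^T\bar Ay=\rho\,\E v_{J_1}v_{J_2}$. This gives \eqref{quad}, and it shows that $y^T\overline Ty$ is the variance of the random variable $\frac1m\sum_jv_{J_j}$. Since $\overline T\bar z=0$, \eqref{gam} follows.

Let $V(\cdot,\cdot)$ be the bilinear form of $V$. A minimizer satisfies $V(f,v)=\gamma\langle f,v\rangle_\pi$ for all $v$. Also $V(f_+,f_-)\le0$, because $f_+$ and $f_-$ are nonnegative with disjoint supports. Hence
$$
V(f_+)=V(f,f_+)+V(f_-,f_+)\le\gamma\|f_+\|_\pi^2 .
$$
The same argument applies to $-f$.
\end{proof}

To compare $D$ with $V$ at vectors of arbitrary sign, we introduce
\begin{equation}\label{K}
K_m=\max_{0\le\tau\le1}\frac{m\,(m-1+\tau^2+m\tau^{2/m})}{(m-1)(1+\tau)^2}.
\end{equation}
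Then $K_2=2$. The choice $\tau=0$ and the inequality $m\tau^{2/m}\le m-2+2\tau$ give $m\le K_m\le2m$. The choice $\tau=1/m$ shows that $K_m/m\to2$.

\begin{proposition}\label{cmp}
Let $v_i=\sgn(u_i)|u_i|^{m/2}$ for $i\in[n]$.
\begin{description}
\item[(i)] If $u\ge0$, then $\frac m{m-1}V(v)\le D(u)\le mV(v)$.
\item[(ii)] If $m$ is even, then $D(u)\le K_mV(v)$ for every $u\in\R^n$.
\end{description}
\end{proposition}

\begin{proof}
(i) Kober's inequality \cite{Kober} states that for nonnegative $t\in\R^m$,
$$
\frac1{m(m-1)}\sum_{j<l}(t_j-t_l)^2\le\frac1m\sum_jt_j^2-\prod_jt_j^{2/m}\le\frac1m\sum_{j<l}(t_j-t_l)^2 .
$$
Use $\sum_{j<l}(t_j-t_l)^2=m^2\var(t)$ and take expectations.

(ii) It suffices to prove, for all $t\in\R^m$, that
\begin{equation}\label{pt}
(K_m-1)\frac1m\sum_jt_j^2-K_m\Big(\frac1m\sum_jt_j\Big)^2+\prod_j\sgn(t_j)|t_j|^{2/m}\ge0 .
\end{equation}
If the product is nonnegative, apply Kober's inequality to $|t|$ and use $\var(|t|)\le\var(t)$.

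If the product is negative, then $t$ has both signs because $m$ is even. So $|\sum_jt_j|\le\sum_j|t_j|-2\min_j|t_j|$. Change the signs so that only one entry, of least modulus, is negative. The left side of \eqref{pt} does not increase. Next replace the $m-1$ positive entries by their average. The sum is unchanged, while neither the sum of squares nor the signed product increases. We arrive at a positive multiple of $(1,\ldots,1,-\tau)$ with $0<\tau\le1$, where \eqref{pt} holds by \eqref{K}.
\end{proof}

The next theorem produces $H$-eigenvalues in both parities.

\begin{theorem}\label{path}
Let $\theta>0$, and let $p\ge0$ satisfy $N(p)=1$. Suppose that a continuous path in the cone $\{u\ne0\mid D(u)\le\theta N(u)\}$ joins $p$ to a point $w$, where $D(w)\le0$ and $w$ is not a positive multiple of $\one$. Then $\A$ has an $H$-eigenvalue in $[\rho(1-\theta),\rho)$. In particular, $\lambda_2$ exists and $g\le\theta$.
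\end{theorem}

\begin{proof}
Geometric means are concave, so $z\mapsto D(z^{[1/m]})$ is convex for $z\ge0$. Along $((1-s)\one+sp^{[m]})^{[1/m]}$, $0\le s\le1$, we therefore have $N=1$ and $D\le sD(p)\le\theta$. Hence we may assume that the path starts at $\one$.

Project the path radially to the Euclidean unit sphere $\Sigma$, and call its endpoints $w_0$ and $w_1$. Set
$$
F_t=D-tN,\qquad X_t=\{u\in\Sigma\mid F_t(u)\le0\}.
$$
Both endpoints lie in $X_0\cap X_\theta$, and so in $X_t$ for $0\le t\le\theta$. Let $\Omega$ be the set of $t\in(0,\theta]$ for which they lie in the same connected component $Y_t$ of $X_t$. By assumption, $\theta\in\Omega$.

\emph{Small $t$ are not in $\Omega$.} Take a closed spherical cap centered at $w_0$ that lies in the positive orthant and misses $w_1$. On its boundary $D>0$, by Proposition \ref{cmp}(i). Thus $X_t$ misses this boundary for small $t$.

\emph{The set $\Omega$ is closed in $(0,\theta]$.} If $t_k\in\Omega$ and $t_k\to t$, a subsequence of the compact connected sets $Y_{t_k}$ converges in the Hausdorff metric. The limit is a connected subset of $X_t$ containing both endpoints.

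\emph{If the conclusion fails, $\Omega$ is open in $(0,\theta]$.} Let $t\in\Omega$. Since $\rho(1-t)$ is not an $H$-eigenvalue, $\nabla F_t$ has no zero on $\Sigma$. Where $F_t=0$, Euler's identity shows that $\nabla F_t$ equals the tangential gradient $\nabla_\Sigma F_t$. By compactness, for all $t'$ near $t$,
$$
\langle\nabla_\Sigma F_{t'},\nabla_\Sigma F_t\rangle>0\quad\mbox{on }\Sigma\cap\{F_{t'}=0\}.
$$
So the flow $\Phi_s$, $s\ge0$, of $-\nabla_\Sigma F_t$ maps $X_{t'}$ into itself. Also $\Phi_1(Y_t)$ is a compact subset of $\{F_t<0\}$, and hence lies in $X_{t'}$ for $t'$ near $t$. Adding the two arcs $\{\Phi_s(w_j)\mid0\le s\le1\}$ gives a connected subset of $X_{t'}$ containing both endpoints.

The three assertions together contradict the connectedness of $(0,\theta]$.
\end{proof}

\section{Spectral gap and $Q$-linear convergence}

We now construct paths for Theorem \ref{path}. When $m$ is even, the path will end at $-\one$. When $m$ is odd, it will end at a point where $N=0$, and we prepare this case first.

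Let $m$ be odd, and let $p,q\ge0$ have disjoint supports and $N(p)=N(q)=1$. Then $N(sp+tq)=s^m+t^m$ and
$$
D(sp+tq)=D(p)s^m+D(q)t^m-\sum_{j=1}^{m-1}c_js^{m-j}t^j,\qquad c_j\ge0 .
$$
Define the positive numbers
\begin{equation}\label{PQ}
P=D(p)+\sum_{j\ \rm odd}c_j,\qquad Q=D(q)+\sum_{j\ \rm even}c_j .
\end{equation}
For $0\le t\le1$ we have
\begin{equation}\label{seg}
D(p-tq)\le D(p)+\sum_{j\ \rm odd}c_jt^j-Qt^m\le P-Qt^m .
\end{equation}
If $P\le Q$, this is at most $P\,N(p-tq)$, which vanishes at $t=1$. Theorem \ref{path} then gives $g\le P$. Since $m$ is odd, exchanging $p$ and $q$ exchanges $P$ and $Q$. Finally, $D(p+q)\ge0$ gives $\sum_jc_j\le D(p)+D(q)$. Consequently,
\begin{equation}\label{two}
g\le\min\{P,Q\}\le\tfrac12(P+Q)\le D(p)+D(q).
\end{equation}

\begin{theorem}\label{gap}
The tensor $\A$ has an $H$-eigenvalue below $\rho$, and the following hold.
\begin{description}
\item[(i)] For every order, $g\le2m\gamma$.
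\item[(ii)] For even order, $g\le K_m\gamma$. No smaller constant is valid, even for positive tensors of dimension two.
\end{description}
\end{theorem}

\begin{proof}
Let $f$ be a minimizer in \eqref{gam}. For odd $m$, take $p=(f_+/\|f_+\|_\pi)^{[2/m]}$ and $q=(f_-/\|f_-\|_\pi)^{[2/m]}$. Propositions \ref{lin} and \ref{cmp}(i) give $D(p),D(q)\le m\gamma$, so \eqref{two} proves (i).

For even $m$, put $v(t)=(\cos t)\one+(\sin t)f$ and $u_i(t)=\sgn(v_i(t))|v_i(t)|^{2/m}$. Over half a period, $u(t)$ runs from $\one$ to $-\one$, with
$$
N(u(t))=1,\qquad D(u(t))\le K_mV(v(t))\le K_m\gamma .
$$
As $D(-\one)=0$, Theorem \ref{path} gives $g\le K_m\gamma\le2m\gamma$.

To prove sharpness, fix $\tau\in(0,1]$ and put $\pi=(\tau,1)/(1+\tau)$. Take $\omega_1,\omega_2>0$ with sum one, and define
$$
D(u)=\pi_1\big[\omega_1u_1^m+\omega_2u_2^m-(\omega_1u_1+\omega_2u_2)^m\big].
$$
With $x=\pi^{[1/m]}\circ u$, the form $\A x^m=N(u)-D(u)$ has positive coefficients. Since $\nabla D(\one)=0$, we have $\rho=1$ and $\bar x=\pi^{[1/m]}$, in agreement with our notation.

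By Theorem \ref{PF}, a nonconstant solution of \eqref{eig} is a multiple of $(1,-s)$ with $s>0$. The two equations read
$$
\theta=\omega_1\big[1-(\omega_1-\omega_2s)^{m-1}\big],\qquad
\theta=\tau\omega_2\big[1+(\omega_1/s-\omega_2)^{m-1}\big].
$$
The first expression strictly increases with $s$ and the second strictly decreases. So $D/N$ has only one nonzero critical value, and $g=\max D/N$.

The vector $v=(1,-\tau)$ is $\pi$-orthogonal to $\one$, whence $\gamma=V(v)/\|v\|_\pi^2$. With $u=(1,-\tau^{2/m})$ we get
$$
\frac g\gamma\ge\frac{D(u)}{V(v)}
=\frac{\omega_1+\omega_2\tau^2-(\omega_1-\omega_2\tau^{2/m})^m}{\frac{m-1}m\omega_1\omega_2(1+\tau)^2}.
$$
As $\omega_2\to0$, this tends to the quotient in \eqref{K}.
\end{proof}

We obtain tensor versions of the usual eigenvector error bound and of the usual estimate for the power method.

\begin{theorem}\label{rate}
\begin{description}
\item[(i)] If $x\ge0$ and $\sum_ix_i^m=1$, then
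$$
1-\Big(\sum_i(x_i\bar x_i)^{m/2}\Big)^2\le2(m-1)\frac{\rho-\A x^m}{\rho-\lambda_2}.
$$
\item[(ii)] If $\A$ is irreducible, the iterates \eqref{iter} satisfy
$$
\|x_{k+1}-\bar x\|_{\bar x}\le\Big(1-\frac{\rho-\lambda_2}{2m\rho}+o(1)\Big)\|x_k-\bar x\|_{\bar x}.
$$
\end{description}
\end{theorem}

\begin{proof}
Write $x=\bar x\circ u$ and $v=u^{[m/2]}$. Proposition \ref{cmp}(i) and \eqref{gam} give $D(u)\ge\frac m{m-1}\gamma(1-\langle v,\one\rangle_\pi^2)$. Insert $\gamma\ge g/(2m)$ here and in \eqref{Qlin}.
\end{proof}

\begin{remark}\rm
(i) The Jacobian of the NQZ map $x\mapsto(\A x^{m-1}/\rho)^{[1/(m-1)]}$ at $\bar x$ is similar to $\bar A/\rho$. By \eqref{T} and Theorem \ref{gap}, its eigenvalues other than $1$ lie in $[-\frac1{m-1},\,1-\frac g{2(m-1)}]$. So for $m\ge3$ the gap controls this method too.

(ii) A factor of order $m$ is also necessary for odd $m$. The form $x_1^{m-1}x_2+x_1x_2^{m-1}$ has $\rho=1$ and $\gamma=4(m-1)/m^2$. Up to scaling and exchange of coordinates, every other real eigenvector is $(1,-s)$ with $0<s\le1$. Its eigenvalue is $(s^{m-1}-(m-1)s)/m<0$, so $g/\gamma>m/4$.
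\end{remark}

\section{Tensors of odd order}

In odd order the gap can be bounded from both sides. By \eqref{max},
\begin{equation}\label{alpha}
\alpha=\min\{D(u)\mid u\ge0,\ N(u)=1,\ \min_iu_i=0\}>0 .
\end{equation}
Define
$$
C_m=\min_{0<\varepsilon<1}\frac{1+\varepsilon^{2-m}}{1-\varepsilon^2},\qquad
h=\max_{i\in[n]}\frac{[(I-\overline T)^{-1}]_{ii}}{\bar x_i^m}-1 .
$$
Then $C_3=4$, and $\varepsilon^2=1-2/m$ gives $C_m<(1+e)m/2<2m$.

\begin{theorem}\label{odd}
Let $m$ be odd.
\begin{description}
\item[(i)] We have $\min\{1,4/m\}\,\alpha\le g\le C_m\alpha$.
\item[(ii)] Both constants in {\rm(i)} are best possible.
\item[(iii)] We have $\dfrac2{mh}\le g\le\dfrac{2m^2}h\le\dfrac{2m^2}{n-1}$.
\item[(iv)] For fixed $m$ and rational entries, $g$ can be approximated in polynomial time within a factor depending only on $m$.
\end{description}
\end{theorem}

\begin{proof}
(i) Let $u\ne0$ be a real solution of \eqref{eig} with $\theta=g$. Multiply the $i$-th equation by $\pi_i|u_i|$, sum over $i$, and average over the $m$ positions. Since $m-1$ is even,
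$$
(1-g)N(|u|)=\E\Big[(-1)^k\,\frac{m-2k}m\prod_j|u_{J_j}|\Big],
$$
where $k$ is the number of negative terms among $u_{J_1},\ldots,u_{J_m}$. The coefficient $(-1)^k(m-2k)/m$ equals $1$ for $k\in\{0,m\}$. It equals $-(m-2)/m$ for $k\in\{1,m-1\}$, and it is at most $1-4/m$ whenever $0<k<m$. Let $M$ be the contribution of the event $\{0<k<m\}$ to $\E\prod_j|u_{J_j}|$. Then
$$
gN(|u|)\ge D(|u|)+\frac4mM,\qquad D(|u|)+M=D(u_+)+D(u_-).
$$
Neither $u$ nor $-u$ is positive, since $\lambda_2\ne\rho$. Thus each of $u_\pm$ has a zero entry, and $D(u_\pm)\ge\alpha N(u_\pm)$. The lower bound follows because $D(|u|)\ge0$, $M\ge0$ and $N(u_+)+N(u_-)=N(|u|)$.

For the upper bound, let $p$ attain \eqref{alpha} with $p_i=0$. Let $q$ be the positive multiple of the $i$-th coordinate vector with $N(q)=1$, and define $Q$ by \eqref{PQ}. If $Q\le C_m\alpha$, we are done by \eqref{two}. Otherwise let $\varepsilon$ attain $C_m$. Every odd $j<m$ is at most $m-2$, so $D(p+\varepsilon tq)\ge0$ implies
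$$
\varepsilon^{m-2}\sum_{j\ \rm odd}c_jt^j\le\sum_jc_j(\varepsilon t)^j\le\alpha+Q\varepsilon^mt^m .
$$
Substituting in \eqref{seg}, we find for $0\le t\le1$ that
\begin{align*}
D(p-tq)&\le(1+\varepsilon^{2-m})\alpha-(1-\varepsilon^2)Qt^m\\
&\le(1-\varepsilon^2)C_m\alpha(1-t^m)\le C_m\alpha N(p-tq).
\end{align*}
Theorem \ref{path} with $w=p-q$ gives $g\le C_m\alpha$.

(ii) The form $x_1x_2x_3$ has $\alpha=1$ and the $H$-eigenvalue $0$, so it attains the lower bound for $m=3$. For $m\ge5$ take $x_1^{m-2}x_2^2+x_1^2x_2^{m-2}$. Here $\rho=\alpha=1$, and $(1,-1)$ has eigenvalue $1-4/m$.

For the upper bound take $x_1^m+x_1^2x_2^{m-2}+\eta x_1^{m-1}x_2$ with $\eta>0$. The vector $(0,1)$ has eigenvalue $0$, and $(1,0)$ is not an eigenvector. For an eigenvector $(1,-s)$ with $s>0$, eliminating $\lambda$ would give
$$
1=\frac{m-2}ms^{-2}+\frac2ms^{m-2}+\frac\eta m\big(s^{1-m}+(m-1)s\big).
$$
This is impossible, since the first two terms sum to at least one. Hence $g=1$ and $\alpha=1-1/\rho$. As $\eta\to0$, \eqref{max} gives $\rho\to\max_{t\ge0}(1+t^{m-2})/(1+t^m)$, and so
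$$
\alpha\to\max_{t>0}\frac{1-t^2}{1+t^{2-m}}=\frac1{C_m}.
$$

(iii) A positive definite matrix $B$ satisfies $(B^{-1})_{ii}=\max_{y\ne0}y_i^2/(y^TBy)$. Apply this to \eqref{quad}, write $v=c\one+f$ with $\langle f,\one\rangle_\pi=0$, and maximize over $c$. The result is
$$
h=\max\{f_i^2/V(f)\mid i\in[n],\ f\neq0,\ \langle f,\one\rangle_\pi=0\}.
$$
If $v_i=0$, then $\|v\|_\pi^2=f_i^2+\|f\|_\pi^2\le2hV(v)$. Conversely, if $(i,f)$ attains $h$, then $v=|f-f_i\one|$ vanishes at $i$ and $\|v\|_\pi^2\ge f_i^2\ge hV(v)$. Proposition \ref{cmp}(i) and \eqref{alpha} now give
$$
\frac m{2(m-1)h}\le\alpha\le\frac mh .
$$
Together with (i), this proves the first two inequalities. Replacing the maximum in the original definition of $h$ by the $\pi$-average gives $h\ge{\rm tr}(I-\overline T)^{-1}-1\ge n-1$.

(iv) Problem \eqref{max} is a concave maximization in $x^{[m]}$. Its value can be computed to error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$; see \cite{FG}. We apply this to $\A$ and to each $\A^{(i)}$. By (i), it remains to bound $\log(1/\alpha)$ by a polynomial in the input length.

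Let $\kappa$ be the least positive entry of $\A$ divided by $\rho$. Among the indices of a positive off-diagonal entry, let $\bar x$ be smallest at $i$ and largest at $j\ne i$. The $i$-th eigenvalue equation gives $\bar x_i\ge\kappa\bar x_j$. Hence $\kappa\le1$ and, by connectivity, $\min_i\pi_i\ge\kappa^{mn}/n$. Every possible value of $(J_1,\ldots,J_m)$ thus has probability at least $\kappa^{mn+1}/n$.

If $v\ge0$ has a zero entry and $\|v\|_\pi=1$, its entries at some pair of adjacent indices differ by at least $1/n$. So $V(v)\ge\kappa^{mn+1}/(4n^3)$, and the same lower bound holds for $\alpha$. Since $\rho$ is at most the sum of the entries, this suffices.
\end{proof}

\begin{remark}\rm
(i) Consider the Markov chain which, from $i$, samples $(J_1,\ldots,J_m)$ given $J_1=i$ and moves to a uniformly chosen member of the tuple. Its relaxation time is $1/\gamma$, and $h$ is its largest mean hitting time from stationarity \cite[Chapter 2]{AF}. For matrices $g=2\gamma$, so the gap measures relaxation. For tensors of odd order it measures hitting.

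(ii) The all-ones tensor has $\sigma=1/m$. For even $m$ its $H$-eigenvalues are $n^{m-1}$ and $0$. For odd $m$ it has $\lambda_2=(n-2)^{m-1}$. Thus a ratio $\lambda_2/\rho$ close to one need not mean slow convergence.
\end{remark}

\section{Tensors of even order}

We first reverse Theorem \ref{gap} under a monotonicity condition. The condition holds for nonnegative matrices. It also holds for completely positive tensors of even order, whose forms are sums of terms $(b^Tx)^m$ with $b\ge0$.

\begin{theorem}
Let $m$ be even and let $\A$ be irreducible. Suppose that the off-diagonal entries of $\A x^{m-2}$ are nonnegative for every $x\in\R^n$. Then $\gamma/2\le g\le K_m\gamma$.
\end{theorem}

\begin{proof}
A real eigenvector $x=\bar x\circ u$ for $\lambda_2$ has both signs. Replacing it by $-x$ if necessary, we may assume that the support of $x_+$ has $\pi$-measure at most $1/2$. By hypothesis $(\A x^{m-1})_i$ is nondecreasing in $x_j$ for $j\ne i$. So $\lambda_2x_i^{m-1}\le(\A x_+^{m-1})_i$ whenever $x_i>0$. Multiplying by $x_i$ and summing gives $D(u_+)\le gN(u_+)$.

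For $v=u_+^{[m/2]}$, the Cauchy--Schwarz inequality gives $\langle v,\one\rangle_\pi^2\le\frac12\|v\|_\pi^2$. Therefore $D(u_+)\ge V(v)\ge\frac\gamma2N(u_+)$.
\end{proof}

Without such a condition, Theorem \ref{odd}(iv) has no counterpart in even order unless P${}={}$NP.

\begin{theorem}\label{hard}
Fix an even $m\ge4$. For irreducible nonnegative symmetric tensors with rational entries, it is NP-hard to distinguish $g\ge1/2$ from $g\le2^{-n}$.
\end{theorem}

\begin{proof}
We reduce from the problem of deciding whether a graph on $[\ell]$ has a clique of size $k$, where $2\le k\le\ell$. Adding isolated vertices, we may assume that $\ell$ is large. All implied constants depend only on $m$. For distinct vertices we write $i\sim j$ if they are adjacent and $i\not\sim j$ otherwise. The degree of $i$ is $d_i$.

\emph{Construction.} The polynomial
$$
\psi(t)=t^{m-1}-(m-1)t-(m-2)
$$
has a double root at $-1$, a simple root $\xi>1$, and no other real root. It is nonpositive near $-1$. For $S\subseteq[\ell]$, let $y^S$ equal $-1$ on $S$ and $\xi$ elsewhere. We will perturb the equations $\psi(y_i)=0$ so that a solution near $y^S$, $S\ne\emptyset$, survives only if $S$ is a large clique.

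Choose an integer $b_i$ within $3/4$ of
$$
(\xi+1)(k-\tfrac32)-(m-1)-\xi d_i+\ell^2\xi^2(\ell-1-d_i),
$$
and put
$$
\varphi_i(y)=b_i+(m-1)y_i^{m-2}+\sum_{j\sim i}y_j+\ell^2y_i\sum_{j\not\sim i}y_j^2 .
$$
If $i\in S$ has $s_i$ neighbors and $s_i'$ non-neighbors in $S\setminus\{i\}$, then
\begin{equation}\label{test}
\big|\varphi_i(y^S)-(\xi+1)(k-\tfrac32-s_i)-\ell^2(\xi^2-1)s_i'\big|\le\tfrac34 .
\end{equation}
So if $S$ is a $k$-clique, then $\varphi_i(y^S)<-1/4$ and $\varphi_i(y^S)=O(1)$ for all $i\in S$. If $S$ is nonempty and is not a clique of size at least $k$, then $\varphi_i(y^S)>1/4$ for some $i\in S$.

Let $\delta=\ell^{-11}$ and $\varepsilon=2^{-\ell}$. With the last two sums taken over unordered pairs, define
$$
\Psi(y)=\sum_i\Big[\frac{m-1}2y_i^2+(m-2+\delta b_i)y_i+\delta y_i^{m-1}\Big]
+\delta\sum_{i\sim j}y_iy_j+\frac{\delta\ell^2}2\sum_{i\not\sim j}y_i^2y_j^2 .
$$
Its degree is at most $m$, and its coefficients are nonnegative because $b_i=O(\ell^3)$. Hence
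$$
\A x^m=x_0^m+m\varepsilon^mx_0^m\,\Psi\Big(\frac{x_1}{\varepsilon x_0},\ldots,\frac{x_\ell}{\varepsilon x_0}\Big)
$$
defines, in polynomial time, a nonnegative symmetric tensor of dimension $n=\ell+1$. It is irreducible because all the monomials $x_0^{m-1}x_i$ and $x_0x_i^{m-1}$ occur. By \eqref{max}, $\rho\ge1$.

A real eigenvector with $x_0=0$ has $|\lambda|\le\delta\ell^3$, as the equation at a coordinate of largest modulus shows. For $x=(1,\varepsilon y)$, the eigenvalue equations are
\begin{equation}\label{red}
\lambda=1+\varepsilon^mR(y),\qquad \lambda y_i^{m-1}=(m-1)y_i+m-2+\delta\varphi_i(y),
\end{equation}
where $R=m\Psi-y^T\nabla\Psi$. Eliminating $\lambda$ gives
\begin{equation}\label{G}
G_i(y):=\psi(y_i)-\delta\varphi_i(y)+\varepsilon^mR(y)y_i^{m-1}=0,\qquad i\in[\ell].
\end{equation}
On a set where $\|y\|_\infty=O(1)$, both $\varphi_i$ and its Lipschitz constant for this norm are $O(\ell^3)$, and
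\begin{equation}\label{R}
R(y)=\binom{m-1}2\sum_i(y_i^2+2y_i)+o(1).
\end{equation}

\emph{Graphs without a $k$-clique.} For any graph, consider a real eigenpair with $\lambda\ge1/2$, and put $U=\|y\|_\infty$. By \eqref{red},
$$
\tfrac12U^{m-1}\le(m-1)U+m-2+O(\ell^{-8})(1+U^{m-1}),
$$
so $U=O(1)$. Then \eqref{G} gives $\psi(y_i)=O(\ell^{-8})$. Thus $\|y-y^S\|_\infty=O(\ell^{-4})$ for some $S$, and $\varphi_i(y)=\varphi_i(y^S)+O(1/\ell)$.

For $i\in S$ we have $\psi(y_i)\le0$, so \eqref{G} forces $\varphi_i(y^S)\le o(1)$. Hence $S$ is empty or a clique of size at least $k$. If $S$ is empty, then $x>0$ and $\lambda=\rho$. So in the absence of a $k$-clique, $\lambda_2<1/2$ and $g>1/2$.

\emph{Graphs with a $k$-clique.} Let $S$ be such a clique, and consider the box
$$
-1\le y_i\le-1+\ell^{-4}\quad(i\in S),\qquad |y_i-\xi|\le\ell^{-4}\quad(i\notin S).
$$
Let $i\in S$. On the face $y_i=-1$ we have $G_i>0$ by \eqref{test}. On the opposite face $\psi(y_i)$ is negative of order $\ell^{-8}$ and the other terms are $O(\ell^{-11})$, so $G_i<0$. For $i\notin S$, the values $\psi(\xi\pm\ell^{-4})$ have opposite signs and order $\ell^{-4}$, while the other terms are $O(\ell^{-8})$.

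Each $G_i$ therefore takes opposite signs on the two faces in direction $i$. The Poincar\'e--Miranda theorem gives a solution of \eqref{G} in the box. Let $\lambda$ be its eigenvalue. By the preceding step, the positive eigenvector corresponds to a point within $O(\ell^{-4})$ of $y^\emptyset$. So \eqref{red} and \eqref{R} yield
$$
\rho-\lambda=\varepsilon^m\Big[\binom{m-1}2k(\xi+1)^2+o(1)\Big].
$$
This number is positive and at most $2^{-n}$. Hence $g\le2^{-n}$.
\end{proof}

\section{Applications to hypergraphs}

Let $H$ be a connected $m$-uniform hypergraph on $[n]$. Its adjacency tensor \cite{CD} has the form $m\sum_e\prod_{i\in e}x_i$. Its Laplacian tensor \cite{Qi14} has the form
$$
\mathcal Lx^m=\sum_e\Big(\sum_{i\in e}x_i^m-m\prod_{i\in e}x_i\Big).
$$
The analytic connectivity $\alpha(H)$ is the minimum of $\mathcal Lx^m$ over $x\ge0$ with $\sum_ix_i^m=1$ and $\min_ix_i=0$. The isoperimetric number $i(H)$ is the minimum of $|\partial S|/|S|$ over $0<|S|\le n/2$, where $\partial S$ consists of the edges meeting both $S$ and its complement. Let $\nu(H)$ be the least positive $H$-eigenvalue of $\mathcal L$. For graphs this is the algebraic connectivity.

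\begin{theorem}
\begin{description}
\item[(i)] For every $m$, we have $\nu(H)\le m^2\,i(H)$.
\item[(ii)] For odd $m$, we have $\min\{1,4/m\}\,\alpha(H)\le\nu(H)\le C_m\alpha(H)$.
\item[(iii)] There is a sequence of connected regular $m$-uniform hypergraphs of fixed degree, with $n\to\infty$ and with the gaps $g$ of their adjacency tensors bounded away from zero, if and only if $m$ is even.
\end{description}
\end{theorem}

\begin{proof}
Let $\Delta$ be the maximum degree, and put $\A x^m=\Delta\sum_ix_i^m-\mathcal Lx^m$. This tensor is nonnegative and weakly irreducible, with $\rho=\Delta$ and uniform $\pi$. We have $\nu(H)=\Delta g$ and $\alpha(H)=\Delta\alpha$, so (ii) is Theorem \ref{odd}(i).

Each edge carries probability $m/(n\Delta)$. If $|S|\le n/2$, the indicator $v$ of $S$ therefore has $V(v)\le m|\partial S|/(4n\Delta)$ and $\pi$-variance at least $|S|/(2n)$. Thus $\gamma\le m\,i(H)/(2\Delta)$, and Theorem \ref{gap} gives (i).

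For odd $m$, Theorem \ref{odd}(iii) excludes the sequence in (iii). Let $m$ be even. By \cite{LPS}, for arbitrarily large fixed $d$ there are infinitely many connected nonbipartite $d$-regular graphs of girth at least five whose nontrivial eigenvalues have modulus at most $2\sqrt{d-1}$. Take as edges of $H$ all $m$-subsets of the neighborhoods in such a graph. Then $H$ is connected and regular of degree $d\binom{d-1}{m-1}$. For its adjacency tensor, $J_1,\ldots,J_m$ are distinct random neighbors of a uniformly chosen vertex.

We claim that if $f$ has mean zero and $2\le k\le m$, then
\begin{equation}\label{corr}
|\E f_{J_1}\cdots f_{J_k}|\le O(1/d)\,\E|f_{J_1}|^k,
\end{equation}
with a constant depending only on $m$. Let $W$ be the transition matrix of the graph minus the averaging operator. Its norm is at most $2/\sqrt d$ on $\ell^2$ and at most $2$ on $\ell^\infty$. By the Riesz--Thorin theorem,
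$$
\E|(Wf)_{J_1}|^k\le\frac{2^k}d\,\E|f_{J_1}|^k .
$$
This proves \eqref{corr} for independently chosen neighbors. Among those, a repetition has probability $O(1/d)$. Conditional on a repetition each index is still uniform, so H\"older's inequality bounds the contribution of this event by $O(1/d)\,\E|f_{J_1}|^k$. The claim follows.

Now let $u=c\one+f$, where $f$ has mean zero, be a real eigenvector for $\lambda\ne\rho$. Then $f\ne0$. Pairing \eqref{eig} with $f$ gives
$$
\frac\lambda\rho\,\E\Big[f_{J_1}\big((c+f_{J_1})^{m-1}-c^{m-1}\big)\Big]
=\sum_{k=2}^m\binom{m-1}{k-1}c^{m-k}\,\E f_{J_1}\cdots f_{J_k}.
$$
Since $m$ is even, the integral below is positive for $(c,t)\ne(0,0)$. By homogeneity there is $\kappa_m>0$ such that
$$
t\big((c+t)^{m-1}-c^{m-1}\big)=(m-1)t^2\int_0^1(c+st)^{m-2}ds\ge\kappa_m\sum_{k=2}^m|c|^{m-k}|t|^k .
$$
With \eqref{corr}, this gives $|\lambda|/\rho=O(1/d)$. Hence $g\ge1/2$ once $d$ is large.
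\end{proof}

\section{Conclusions}

We have related the convergence factor of the power-like method to the $H$-spectrum of a nonnegative symmetric tensor. A gap below the spectral radius bounds this factor independently of the dimension, and the constant is optimal in even order. The gap itself depends on the parity of the order. In odd order it is determined, up to sharp constants, by the spectral radii of $n$ principal subtensors, and its relative size is always $O(1/n)$. In even order it can stay bounded away from zero, but for $m\ge4$ it is NP-hard to estimate.

Our arguments use symmetry and real eigenvectors. They do not settle the nonsymmetric case, where non-real eigenvalues must be taken into account. They also leave open whether, for even $m\ge4$, the characteristic polynomial always has a second root, counted with multiplicity, within $O(\rho/n)$ of $\rho$.

\end{document}
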